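# How Hard Is It to Tell Linear From Nonlinear? Minimax Limits of Structure Discovery With Interactions

Claude

*Autonomous unpublished manuscript*

Structure discovery asks whether a covariate is irrelevant, linear or nonlinear, and whether an interaction is absent, linear or nonlinear in each of its arguments. We study how much data these decisions require for an $s$-smooth function of $d$ covariates. The function need not be additive, and the design density is unknown and only bounded away from zero and infinity. For irrelevance and partial linearity, we find the minimax separation exponent for every $s$ and $d$. For interactions, we prove that the classical exponent $2s/(4s+d)$ is correct if and only if $d\le 4s+2$, and we find the exponent in every dimension when $s\le1$. It is governed by the least number $\gamma$ of points on which the structure imposes a constraint: detecting a departure of size $\rho$ takes $\rho^{-(1-1/\gamma)d/s+O(1)}$ observations. The lower bounds rest on a lemma showing that an unknown design lets a regression function behave as if it had been chosen after the covariates were drawn.

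KEY WORDS: Interaction; Minimax testing; Partially linear model; Random design; Structure selection.

## 1. INTRODUCTION

A regression model is easier to interpret and to estimate once we know the form in which each covariate enters. The standard example is the partially linear model

$$Y=\beta X_1+f(X_2,\ldots,X_d)+\epsilon. \tag{1.1}$$

Zhang, Cheng, and Liu (2011) asked how such a form can be learned from data. Their LAND procedure labels each covariate of an additive model as null, linear or nonlinear. They proved that the labels are consistent for a fixed regression function under a tensor product design. They identified the curse of dimensionality as an obstacle to the general problem, and closed by proposing to classify interactions as linear–linear, linear–nonlinear or nonlinear–nonlinear.

How large must an effect be before any method can label it? The benchmark is the classical testing rate

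$$n^{-2s/(4s+d)} \tag{1.2}$$

for $s$-smooth functions (Guerre and Lavergne 2002; Ingster and Sapatinas 2009). Optimal tests of structural hypotheses are available in white noise and under a uniform design (Abramovich, De Feis, and Sapatinas 2009; Comminges and Dalalyan 2013). Cho and Liu (2026) test individual effects in tensor product spaces. For unknown designs, Fan and Li (1996) test irrelevance and partial linearity, and Lundborg et al. (2024) attain (1.2) for irrelevance. Both use smoothness of the covariate distribution. To our knowledge, the minimax rates under the usual condition of a density bounded above and below have not been determined.

We show that (1.2) fails in this setting, and that the questions then differ in difficulty. For Lipschitz functions, the logarithm of the required sample size grows with $d$ at relative speeds $1/2$, $2/3$, $3/4$, $5/6$ and $8/9$ for the five questions in Table 1. With a known design, all five have rate (1.2). For deciding whether (1.1) holds, we obtain the exponent at every smoothness and in every dimension.

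Several of our tools have precedents. Robins et al. (2009) obtain lower bounds by perturbing the design together with the regression function. Contrasts of nearby observations, with polynomial corrections, come from work on variance and treatment effect estimation (Shen et al. 2020; Aronow and Lopatto 2026; Hou and Li 2026). The last two papers treat rough designs and are the closest in spirit to Theorem 1. Counts of small clusters also govern conditional independence testing (Canonne et al. 2018; Neykov, Balakrishnan, and Wasserman 2021). Moment matching is used as in Lepski, Nemirovski, and Spokoiny (1999), and two independent pilot fits as in Newey and Robins (2018). The main new steps are Lemma A.1, which reduces the lower bounds to interpolation problems, and the solution of these problems on a sparse random graph.

Section 2 defines the hypotheses and the tests. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Appendixes.

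## 2. METHODOLOGY

### 2.1 Model Setup

We observe independent pairs $(\mathbf X_i,Y_i)$, $i=1,\ldots,n$, with

$$Y_i=g(\mathbf X_i)+\epsilon_i,\qquad \mathbf X_i\in[0,1]^d,\quad d\ge2.$$

Let $a=(a_1,a_2)$ be a pair of integers with $a_1\ge1$ and $0\le a_2\le a_1$. Put $|a|=a_1+a_2$ and $\gamma=(a_1+1)(a_2+1)$. Let $\|\cdot\|$ be the norm of $L_2[0,1]^d$.

Let $P_j$ project onto the functions that are polynomials of degree less than $a_j$ in $x_j$, with coefficients depending freely on the other variables. Thus $P_2=0$ if $a_2=0$. The two projections commute. Define

$$D_a(g)=\|(I-P_1)(I-P_2)g\|,\qquad \mathcal N_a=\{g:D_a(g)=0\}.$$

Then $\mathcal N_a$ is the sum of the ranges of $P_1$ and $P_2$, and $D_a(g)$ is the distance from $g$ to it. We also write $\mathcal N_{\rm lin}$ for the functions of the form (1.1), and $D_{\rm lin}(g)=\min_\beta D_{(1,0)}(g-\beta x_1)$.

*Table 1. For Lipschitz $g$ and $d\ge9$, a departure of size $\rho$ requires $\rho^{-E+o(1)}$ observations*

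| $a$ | Meaning of $g\in\mathcal N_a$ | $\gamma$ | $E$ |
|---|---|---|---|
| (1,0) | $x_1$ is irrelevant | 2 | $(d+4)/2$ |
| (2,0) | $g$ is linear in $x_1$, with a slope that may vary | 3 | $(2d+2)/3$ |
| (1,1) | $x_1$ and $x_2$ do not interact | 4 | $(3d+2)/4$ |
| (2,1) | their interaction is linear in $x_1$ | 6 | $(5d+1)/6$ |
| (2,2) | it has no nonlinear–nonlinear part | 9 | $8d/9$ |

### 2.2 Three Tests

Each test has a resolution $\delta$ and rejects $\mathcal N_a$ when its statistic exceeds $M_n\delta^{2s}$, where $M_n\to\infty$ arbitrarily slowly. All resolutions have integer reciprocals.

*Residual test.* Cut $[0,1]^d$ into cubes of side $\delta$. Let $V$ be the piecewise polynomials of degree at most $\max(\lceil s\rceil,a_1)$ in each variable. Let $\Phi$ be the vector of an orthonormal basis of $V$, and put $V_0=V\cap\mathcal N_a$. Split the sample into four equal parts. For $k=1,2$, let $\hat g_k$ be the least squares fit in $V_0$ on part $k$. Let $\hat{\mathbf b}_k$ be the average of $\{Y_i-\hat g_k(\mathbf X_i)\}\Phi(\mathbf X_i)$ over part $k+2$. The statistic is $T_1=\hat{\mathbf b}_1^{\rm T}\hat{\mathbf b}_2$.

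*Grid test.* Round each $\mathbf X_i$ to the center of its cube. A *grid* is a family of $\gamma$ distinct observations $i_{jk}$, $0\le j\le a_1$, $0\le k\le a_2$, whose rounded covariates have the form $(u_j,v_k,\mathbf t)$. Define cofactors $c_j(\mathbf u)$ by

$$\sum_jc_j(\mathbf u)f(u_j)=\det\,[1,u_j,\ldots,u_j^{a_1-1},f(u_j)]_{0\le j\le a_1}.$$

Define $c_k(\mathbf v)$ likewise, and put $w_{jk}=c_j(\mathbf u)c_k(\mathbf v)$. Let $\hat\sigma^2$ be the average of $(Y_i-Y_j)^2/2$ over pairs in a common cube. With $N=n^\gamma\delta^{(\gamma-1)d-|a|}$, set

$$T_2=\frac1N\sum_{\rm grids}\Big\{\Big(\sum_{j,k}w_{jk}Y_{i_{jk}}\Big)^2-\hat\sigma^2\sum_{j,k}w_{jk}^2\Big\}.$$

*Pair test.* Here $a=(1,0)$, and $\hat g_1,\hat g_2$ are computed at a coarser resolution $H$. Take $u\asymp(\delta/H)^s$ with $1/u$ an integer. For $l\in\{1,\delta\}$, cut $[0,1]^d$ into boxes of side $l$ in $x_1$ and side $uH$ in the other variables. Let $\hat v(l)$ be the average of

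$$\tfrac12\prod_{k=1}^2\{Y_i-\hat g_k(\mathbf X_i)-Y_j+\hat g_k(\mathbf X_j)\}$$

over the pairs from part 3 that share a box. The statistic is $T_3=\hat v(1)-\hat v(\delta)$.

## 3. THEORETICAL PROPERTIES

Fix $d\ge2$, $s>0$, $L>0$, $B>1$ and $C_0>3$. We use three conditions.

- (C1) The errors are iid and independent of the covariates, with mean zero and $E\epsilon^4\le C_0$. Their law, including the variance $\sigma^2$, is unknown.
- (C2) The covariates have an unknown density $p$ with $B^{-1}\le p\le B$.
- (C3) The function $g$ has Hölder norm of order $s$ at most $L$. The case $s=1$ is the Lipschitz class.

Let $\rho_n(a)$ be the infimum of the $\rho$ for which some test of $D_a(g)=0$ against $D_a(g)\ge\rho$ has maximal error probabilities, under (C1)–(C3), summing to at most $1/2$. Define $\rho_n({\rm lin})$ in the same way.

### 3.1 Linear or Nonlinear

**Theorem 1.** For every $s>0$ and $d\ge2$, both $\rho_n(1,0)$ and $\rho_n({\rm lin})$ equal $n^{-\kappa_*+o(1)}$, where

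$$\kappa_*=\begin{cases}\dfrac{2s}{4s+d}&\text{if } s\le1\text{ or }d\le4s+2,\\[3mm] \dfrac{s(s+1)}{s(d+3)+1}&\text{otherwise.}\end{cases}$$

*Remark 1.* The second expression is strictly smaller than the first wherever it applies. For $s=2$, the exponent is $4/(d+8)$ up to ten covariates and $6/(2d+7)$ beyond.

### 3.2 Interactions

Define

$$\kappa_a=\min\left\{\frac{2s}{4s+d},\ \max\left(\frac{s}{d-1},\ \frac{\gamma s}{4s+(\gamma-1)d-|a|}\right)\right\}. \tag{3.1}$$

**Theorem 2.** For every $s$, $d$ and $a$, we have $\rho_n(a)\ge n^{-\kappa_a-o(1)}$. If $s\le1$, or if $d\le4s+\max(2,a_1a_2+1)$, then

$$\rho_n(a)=n^{-\kappa_a+o(1)}.$$

In particular, for every $s$ and every interaction hypothesis $(a_2\ge1)$, the classical exponent is correct if and only if $d\le4s+2$.

*Remark 2.* The three terms of (3.1) describe three regimes. In the first, the null model can be fitted at the resolution that the test needs. In the second, fitting it is the bottleneck. In the third, the sample is too small to fit it, and the test relies on rare grids. For $a=(2,2)$ and $s=1$, the exponent is $2/(d+4)$ for $d\le6$, then $1/(d-1)$ for $6\le d\le9$, and $9/(8d)$ afterwards.

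*Remark 3.* The loss is caused entirely by the unknown design. If $p$ is known, replace $\hat{\mathbf b}_k$ by the average of $Y_i\Psi(\mathbf X_i)/p(\mathbf X_i)$, where $\Psi$ is an orthonormal basis of $V\ominus V_0$. Its mean has length $D_a(g)+O(\delta^s)$, and its covariance has operator norm $O(1/n)$. Hence $T_1$ attains (1.2) for all $s$, $d$ and $a$. Yet the densities used in our lower bounds converge uniformly to 1.

### 3.3 Selection Consistency

**Theorem 3.** In each case below, with probability tending to one uniformly under (C1)–(C3), the test accepts if $D_a(g)\le\delta^s$ and rejects if $D_a(g)\ge M_n\delta^s$.

1. The residual test, for any $s$ and $a$, with $\delta\asymp\max\{n^{-2/(4s+d)},(\log^2n/n)^{1/(d-1)}\}$.
2. The grid test, for $s\le1$ and $\kappa_a>s/(d-1)$, with $\delta\asymp n^{-\kappa_a/s}$.
3. The pair test, for $s>1$ and $d>4s+2$, with $\delta\asymp n^{-\kappa_*/s}\log n$ and $H\asymp(\log^2n/n)^{1/(d-1)}$.

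*Remark 4.* The tests can be run on all covariates and all pairs. Since $d$ is fixed, all labels are then correct with probability tending to one, provided that each hypothesis is either true or violated by the stated margin.

## 4. DISCUSSION

Without additivity, deciding that an interaction is linear can require polynomially more data than deciding that there is none. The number of points in the smallest contrast for a structure determines its cost.

One range is not settled. For $a\ne(1,0)$, $s>1$ and $d>4s+\max(2,a_1a_2+1)$, we show only that the exponent lies between $s/(d-1)$ and $\kappa_a$. We also leave open the factors $n^{o(1)}$, adaptation to $s$, and hypotheses on interactions of three or more covariates. The results are asymptotic, and we have not studied the tests numerically.

## APPENDIXES

*Some Notations.* Constants $c,C$ may depend on the fixed parameters and on a small number $\eta>0$. We write $\ell_n$ for any quantity bounded by $C(\log n)^C$. A *row* of width $\delta$ is a box in which $x_1$ ranges over $[0,1]$ and each other coordinate over an interval of length $\delta$. Rescaling these intervals to $[0,1]$ gives *local coordinates* $\tau\in[0,1]^{d-1}$. A *column* is defined in the same way, with $x_2$ free.

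We also use *shifted grids*. Given $k$ and $\delta$, shift $l\in\{0,\ldots,k-1\}$ cuts the line at the points $\delta(j+l/k)$, $j\in\mathbb Z$. Let $\chi_l$ be a smooth $\delta$-periodic function of fixed shape that vanishes near the cuts and equals 1 at distance at least $\delta/(3k)$ from them. Any given number has $\chi_l=1$ for all but at most one $l$.

### Appendix 1. Important Lemmas

Put $m_0=\lceil2/\eta\rceil$. Take a partition of $[0,1]^d$ into *slabs*, and a bounded number of finer partitions $\pi$ whose *cells* have volume at most $Cn^{-1-\eta}$. Write $\mathbf x\sim_\pi\mathbf x'$ if the two points share a cell of $\pi$. Link sample points that share any cell, and call the connected components *clusters*. By counting trees, under (C2) some cluster has more than $m_0$ points with probability at most $Cn^{1-\eta m_0}\to0$.

A *brick* for $\pi$ is a function $w$ such that $\sum_{R\in\pi}c_R1_Rw$ lies in $\mathcal N_a$ and has Hölder norm at most $C$ whenever all $|c_R|\le1$.

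A *local rule* of order $k\in\{1,2\}$ assigns to each cluster $\mathbf x_1,\ldots,\mathbf x_m$, $m\le m_0$, a symmetric function of $\mathbf v_1,\ldots,\mathbf v_k$. This function must not depend on the numbering of the cluster, and it must be a sum of $\ell_n$ fixed terms of the form

$$\prod_{j=1}^kw_j(\mathbf v_j)1\{\mathbf v_j\sim_{\pi_j}\mathbf x_{i_j}\}\ \prod_{i=1}^mh_i(\mathbf x_i)\prod_{e=(i,i')}1\{\mathbf x_i\sim_{\pi_e}\mathbf x_{i'}\}K_e(\mathbf x_i-\mathbf x_{i'}). \tag{A.1}$$

Here $w_j$ is a brick for $\pi_j$, $|h_i|\le C$, and the number of edges $e$ is bounded. Each $K_e$ is real and is the Fourier transform of a measure of total variation at most $C$; the choice $K_e=1$ is allowed.

Products of link indicators and their complements expand into such terms. A rule may therefore depend arbitrarily on which points share which cells, and on boundedly many indicators of single points.

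Let $U$ be the sum of the rule over all clusters of size at most $m_0$, evaluated at the sample points. It is a vector if $k=1$ and a block diagonal matrix if $k=2$. For an assignment $\xi$ of signs to slabs, $\xi U$ multiplies each cluster's contribution by the sign of its slab.

**Lemma A.1.** For every local rule there are priors $Q_0$ and $Q_\xi$ on pairs $(p,g)$ with $g\in\mathcal N_a$, on whose supports $\|p-1\|_\infty$ and the Hölder norm of $g$ tend uniformly to zero, with the following property. Uniformly in $\xi$, the total variation distance between these two laws of the data tends to zero:

1. $(p,g)\sim Q_\xi$, and the error vector is $N(0,I)$.
2. $(p,g)\sim Q_0$, and given the covariates the error vector is $N(n^{-\eta}\xi U,I)$ if $k=1$, or $N(0,I+n^{-\eta}\xi U)$ if $k=2$.

*Proof.* We work with designs whose clusters have at most $m_0$ points.

*Step 1: connected terms.* For a set $A$ of sample points, let $U_A$ be the sum of the rule over the clusters of $A$. Put

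$$\tilde U_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}U_{A'}.$$

Möbius inversion gives $U=\sum_A\tilde U_A$. By additivity, $\tilde U_A=0$ unless $A$ is connected, and then $|A|\le m_0$. Multiply $\tilde U_A$ by the sum of the indicators of all connected link patterns, and expand. This expresses it through terms (A.1) whose edges form connected graphs.

By inclusion–exclusion, a sum over distinct indices is a combination of unrestricted sums with some variables identified. Identification preserves both (A.1) and connectivity, and loops become constants. Hence $U$ is a sum of $\ell_n$ connected terms (A.1), each summed over all tuples of sample points.

*Step 2: each term is a cumulant.* Write $K_e(\mathbf x)=C_eE\cos(\omega^{\rm T}\mathbf x+\alpha)$ for a random pair $(\omega,\alpha)$, with $C_e\le C$. Give each cell of $\pi_e$ an independent copy of $(\omega,\alpha)$ and an independent uniform phase $\Theta$. The random functions

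$$2C_e\cos(\omega^{\rm T}\mathbf x+\alpha+\Theta)\quad\text{and}\quad\cos(\omega^{\rm T}\mathbf x'+\Theta)$$

are bounded and centered. Their covariance is $1\{\mathbf x\sim_{\pi_e}\mathbf x'\}K_e(\mathbf x-\mathbf x')$. Assign them to the two ends of $e$.

For each $j\le k$, let $r_j$ take independent random signs on the cells of $\pi_j$. Assign $r_j$ to vertex $i_j$, and put $f_j=r_jw_j$. Make all these choices independently. Let $u_i$ be $h_i$ times the functions assigned to vertex $i$. For one cluster with points $\mathbf X_l$, define

$$S_j=\sum_l\zeta_lf_j(\mathbf X_l)\quad(j\le k),\qquad S_{k+i}=\sum_lu_i(\mathbf X_l)\quad(i\le m).$$

Regard each $r_j$ as a further edge. By connectivity, every nonempty proper subproduct of $S_1,\ldots,S_{k+m}$ contains exactly one end of some edge, so it has mean zero. The joint cumulant of $S_1,\ldots,S_{k+m}$ therefore equals their joint moment. That moment is this term's contribution to $U[\zeta]$, where $U[\zeta]$ denotes $\zeta^{\rm T}U$ or $\zeta^{\rm T}U\zeta$.

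*Step 3: isolating the cumulant.* Put $M=m_0+2$ and $\theta=n^{-\eta/M}$, and fix $J$ with $\theta^J\le n^{-3}$. Solving a Vandermonde system and clearing denominators gives integers $\nu(0),\ldots,\nu(J)$ and $\nu_*\ge1$ such that

$$\sum_{t=0}^J\nu(t)t^b=\nu_*1\{b=1\},\qquad 0\le b\le J.$$

Call a random pair of functions $(\log\tilde p,g)$ a *model*, and put

$$\mathcal M(\zeta)=E\prod_l\tilde p(\mathbf X_l)e^{\zeta_lg(\mathbf X_l)}.$$

Adding independent models adds their values of $\log\mathcal M$.

Multiply $f_1$ by $\theta^{M-k-m}\nu_*^{-k-m}/k!$. For $\mathbf t\in\{0,\ldots,J\}^{k+m}$, take $|\prod_j\nu(t_j)|$ independent copies of the model

$$\Big(\theta\sum_it_{k+i}u_i,\ \theta\sum_{j\le k}t_jf_j\Big).$$

Each copy has $\mathcal M=E\exp(\theta\sum_jt_jS_j)$. Do this for every term of Step 1. Let $A_+$ be the sum of all copies with $\prod_j\nu(t_j)>0$, and let $A_-$ be the sum of the others. In the cumulant expansions, the choice of $\nu$ cancels every cumulant of order at most $J$ except the one in Step 2. Thus, as power series in $\theta$,

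$$\log\mathcal M_{A_+}-\log\mathcal M_{A_-}=\theta^MU[\zeta]/k!+O(\theta^{J+1}). \tag{A.2}$$

Let $A_0=A_++A_-$. Let $A_\xi$ be the sum of two independent copies of $A_+$ on positive slabs, and of two independent copies of $A_-$ on negative slabs. Then (A.2) holds for $A_\xi$ and $A_0$, with $\xi U$ in place of $U$. In these models $g\in\mathcal N_a$, and both $\|\log\tilde p\|_\infty$ and the Hölder norm of $g$ are at most $\theta\ell_n$.

*Step 4: the data.* Define $Q_0$ and $Q_\xi$ by setting $p=\tilde p/\int\tilde p$ and reweighting the laws of $A_0$ and $A_\xi$ in proportion to $(\int\tilde p)^n$. The density of the data is then proportional to

$$E\Big\{\prod_l\tilde p(\mathbf X_l)\ \varphi(\mathbf Y-g(\mathbf X))\Big\},$$

where $\varphi$ is the relevant error density. This expression factors over clusters, since different clusters use different cells.

Consider one cluster. Under the first law, the Taylor coefficients in $\theta$ of its factor are obtained from those of $\mathcal M_{A_\xi}$ by substituting $-\nabla$ for $\zeta$ and applying the result to the standard normal density. Under the second law, the same is true with $\mathcal M_{A_0}\exp(\theta^M\xi U[\zeta]/k!)$. By (A.2), the two factors agree through order $J$.

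Suppose $\max_l|Y_l|\le\log n$. Divided by the standard normal density, each factor is analytic and within $1/2$ of 1 on a complex disk $|\theta|\le1/\ell_n$. Cauchy's estimate shows that their ratio is $1+O(n^{-2})$.

The unnormalized densities of the whole sample therefore have ratio $1+O(1/n)$ on an event whose probability tends to one under both laws. It follows that the ratio of the normalizing constants tends to one, which proves the lemma. □

**Lemma A.2.** Let $\tau_1,\ldots,\tau_m\in[0,1]^{d-1}$, with $m\le m_0$, and let $n^{-C}\le u\le2^{-m_0}$. There are polynomials $\Lambda_i(\tau)$ with the following properties.

1. We have $\Lambda_i(\tau_j)=0$ for $j\ne i$, and $0\le\Lambda_i(\tau_i)\le1$.
2. We have $\Lambda_i(\tau_i)=1$ unless $\prod_{j\ne i}|\tau_i-\tau_j|<2^{m_0}u$. In that case we say that $i$ *fails*. The failing configurations have volume at most $u^{d-1}\ell_n$.
3. The function $u\Lambda_i$ is a sum of $\ell_n$ terms. Each is a monomial in $\tau,\tau_1,\ldots,\tau_m$ times a product of kernels $K(\tau_i-\tau_j)$ of the kind allowed in (A.1).

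*Proof.* Take a smooth $\beta\ge0$ supported in $[1/2,2]$ with $\sum_k\beta(2^kr)=1$ for $r>0$. Let $\mathbf K_k(\mathbf v)=\beta(2^k|\mathbf v|)\mathbf v/|\mathbf v|^2$. By scaling, its components are Fourier transforms of measures of total variation at most $C2^k$. Put

$$\Lambda_i(\tau)=\sum\prod_{j\ne i}(\tau-\tau_j)^{\rm T}\mathbf K_{k_j}(\tau_i-\tau_j),$$

where the sum is over integers $k_j\ge-d$ with $\prod_j2^{k_j}\le1/u$. At $\tau_i$ this equals $\sum\prod_j\beta(2^{k_j}|\tau_i-\tau_j|)$. All claims except the volume bound follow.

For uniform $\tau_j$, the variable $|\tau_i-\tau_j|^{d-1}$ is bounded and has a bounded density. A product of fewer than $m_0$ independent such variables is below $v$ with probability $O(v\log^{m_0}(1/v))$. □

### Appendix 2. Proof of Theorem 1

*The classical lower bound.* Take a smooth $\phi$ supported in $(-3/4,3/4)$, equal to 1 on $[-1/4,1/4]$, with $\sum_j\phi^2(x-j)=1$. Put $\phi_{\mathbf j}(\mathbf x)=\prod_l\phi(x_l/\delta-j_l)$, and let

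$$Z=\rho\sum_{\mathbf j}Z_{\mathbf j}\phi_{\mathbf j},\qquad\rho=n^{-\eta/2}\delta^s,$$

with independent standard normal $Z_{\mathbf j}$. Its covariance is $\rho^2G$, where $G(\mathbf x,\mathbf x)=1$ and $G$ vanishes at distances above $C\delta$. Its Hölder norm is $O_P(n^{-\eta/2}\sqrt{\log n})$.

For each offset $\mathbf o\in[-1/4,1/4]^d$, the values of $Z$ at the interior lattice points $\delta(\mathbf j+\mathbf o)$ are $\rho Z_{\mathbf j}$. For almost every $\mathbf o$, the values of a member of $\mathcal N_a$ lie in a fixed subspace of dimension $O(\delta^{1-d})$. Integrating over $\mathbf o$ gives $D_a(Z)\ge c\rho$ with probability tending to one, for every $a$. Also $D_{\rm lin}\ge D_{(2,0)}$.

If $\Delta$ is symmetric and $\Delta\succeq-CI$, then for small $\rho$

$${\rm KL}\{N(0,(1+\rho^2)I+\rho^2\Delta),\ N(0,(1+\rho^2)I)\}\le C\rho^4\|\Delta\|_F^2. \tag{A.3}$$

Under the uniform design, compare $g=Z$, $\sigma^2=1$ with $g=0$, $\sigma^2=1+\rho^2$. Then $\Delta$ is the off-diagonal part of $G$, and $E\|\Delta\|_F^2\le Cn^2\delta^d$. For $\delta\asymp n^{-2/(4s+d)}$, the bound (A.3) tends to zero in mean. Since $\eta$ is arbitrary, all our separation radii are at least $n^{-2s/(4s+d)-o(1)}$.

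*The sharper lower bound.* Let $s>1$ and $d>4s+2$. Choose

$$H^{d-1}\asymp n^{-1-\eta},\qquad\delta^{s(d+3)+1}\asymp n^{-1-s-s\eta},\qquad u=(\delta/H)^s.$$

The condition on $d$ gives $\delta/H\to0$ for small $\eta$.

Use a single slab and two kinds of partitions. The first kind consists of rows of width $H$, with $d$ shifts applied jointly to $x_2,\ldots,x_d$. The second consists of $2^d$ partitions into cubes of side $2\delta$, one for each parity class of $\mathbf j$. Then $G$ is a sum of $2^d$ terms $h(\mathbf x)h(\mathbf x')1\{\mathbf x\sim_\pi\mathbf x'\}$.

For each sample point $i$, take the first shift $l$ with $\prod_{j\ge2}\chi_l(X_{ij})=1$, and let $R$ be its row. Let $L_i=1_R\prod_{j\ge2}\chi_l(x_j)\Lambda_i$, where Lemma A.2 is applied to the local coordinates of the points in $R$. Since $\delta^sL_i=H^s(uL_i)$, the function

$$-\delta^{2s}\sum_{i\ne j}G(\mathbf X_i,\mathbf X_j)L_i(\mathbf v_1)L_j(\mathbf v_2)$$

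is given by a local rule of order 2 for $\mathcal N_{(1,0)}$.

Apply Lemma A.1 with $\xi=+1$, and add an independent $Z$ to $g$ under both laws. The first law becomes, with probability tending to one, a mixture of alternatives at distance at least $c\rho$ from both null hypotheses. The second has $(p,g)\sim Q_0$ and error covariance $(1+\rho^2)I+\rho^2\Delta$, where $\Delta_{ii}=0$ and

$$\Delta_{ij}=G(\mathbf X_i,\mathbf X_j)\{1-L_i(\mathbf X_i)L_j(\mathbf X_j)\}.$$

When all clusters have at most $m_0$ points, $\Delta$ has blocks of bounded size and bounded entries.

A nonzero entry requires two points within $C\delta$ of each other, one of which, say $i$, fails. The expected number of failing configurations is at most $nu^{d-1}\ell_n$. If $j$ belongs to the configuration, closeness in $x_1$ adds a factor $C\delta$, because failure does not involve $x_1$. Otherwise the choice of $j$ adds a factor $Cn\delta^d\le C\delta$. Hence

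$$\rho^4\|\Delta\|_F^2=O_P(\rho^4n\delta u^{d-1}\ell_n)=O_P(n^{-2\eta}\ell_n).$$

Apply (A.3) given the covariates and $g$. The alternatives are then asymptotically indistinguishable from the null mixture $Q_0$ with $\sigma^2=1+\rho^2$. Since $\rho=n^{-\kappa_*-O(\eta)}$, the lower bound follows.

*Upper bounds.* For $a=(1,0)$, the three parts of Theorem 3 cover all $s$ and $d$. For $\mathcal N_{\rm lin}$, take a grid of mesh $1/n$ in $[-2L,2L]$. For each $\beta$ in it, test $\mathcal N_{(1,0)}$ with responses $Y_i-\beta X_{i1}$ on $\lceil\log^2n\rceil$ disjoint subsamples, and take the majority vote. Accept if some $\beta$ is accepted. Under the null, the grid point nearest the true slope is accepted with probability tending to one. Under the alternative, Hoeffding's inequality and a union bound show that all $\beta$ are rejected with probability tending to one. The splitting costs only logarithmic factors. □

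### Appendix 3. Proof of Theorem 2

We first compare the three terms of (3.1). The first is at most the second exactly when $d\le4s+2$. The third is at most the second exactly when $d\le4s+a_1a_2+1$. The upper bounds therefore follow from parts 1 and 2 of Theorem 3.

If $a_2\ge1$, the third term is below the first when $d>4s+2|a|/(\gamma-2)$. Since $\gamma-2\ge|a|$, this gives $\kappa_a<2s/(4s+d)$ for $d>4s+2$, as the last assertion requires.

By Appendix 2, it remains to prove the lower bound $n^{-\kappa'-o(1)}$ for $d\ge3$, where $\kappa'$ is the inner maximum in (3.1). Take $\delta\asymp n^{-\kappa'/s-\eta}$ and $\rho=n^{-\eta}\delta^s$. Then

$$\lambda:=n\delta^{d-1}\le Cn^{-\eta},\qquad N=\lambda^\gamma\delta^{a_1a_2+1-d}\le C\delta^{-4s}.$$

Let $\mathbf t$ consist of $x_3,\ldots,x_d$, together with $x_2$ if $a_2=0$. The slabs are obtained by cutting the range of $\mathbf t$ into cubes of side $\delta$. Let $\phi(\mathbf t)$ consist of one rescaled smooth bump inside each of these cubes, and put

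$$\psi(\mathbf x)=x_1^{a_1}x_2^{a_2}\phi(\mathbf t).$$

For every choice of slab signs, $D_a(\xi\psi)\ge c$. We construct a function $F\in\mathcal N_a$, with $\delta^sF$ given by a local rule, that agrees with $\psi$ on all but a few *bad* clusters. On bad clusters we put $F=0$.

*Step 1: main effects.* If $a_2=0$, the cells are the slabs, and a cluster is bad if it has at least $\gamma$ points. Otherwise let $P$ be monic of degree $a_1$, with the $x_1$-coordinates of the cluster as roots and any remaining roots at zero. On this slab put $F=\phi\,\{x_1^{a_1}-P(x_1)\}$.

*Step 2: interactions.* If $a_2\ge1$, the cells are the rows and columns within each slab, with $2m_0+1$ shifts of $x_1$ and $x_2$. The row bricks are $\delta^s\phi(\mathbf t)\chi_l(x_2)$ times monomials of bounded degree in $x_1,x_2,\tau$, of degree less than $a_1$ in $x_1$. Column bricks are defined symmetrically.

For a cluster, choose the first shift $l$ for which $\chi_l=1$ at all its $x_1$- and $x_2$-coordinates. The factor $\phi$ is common to $\psi$ and all bricks, so it suffices to interpolate $x_1^{a_1}x_2^{a_2}$.

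Form a bipartite multigraph whose vertices are the occupied rows and columns of shift $l$, and whose edges are the points. Repeatedly delete an edge at a vertex of degree one, and discard isolated vertices. Call what remains the *core*. A row is *heavy* if its degree in the core exceeds $a_1$, and a column is heavy if its degree in the core exceeds $a_2$. The cluster is bad if it has more than $a_1$ heavy columns and more than $a_2$ heavy rows.

Suppose there are at most $a_1$ heavy columns; the other case is symmetric. Choose one point in each. Let $P$ be monic of degree $a_1$ and vanish at their $x_1$-coordinates. For each occupied column $R$, let $P_R$ be monic of degree $a_2$. If $R$ is not heavy, let $P_R$ vanish at the $x_2$-coordinates of its core points. Put all unused roots at zero. At a point of column $R$,

$$x_1^{a_1}x_2^{a_2}=\{x_1^{a_1}-P(x_1)\}x_2^{a_2}+P(x_1)\{x_2^{a_2}-P_R(x_2)\}+P(x_1)P_R(x_2).$$

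Row bricks supply the first term, and column bricks supply the second. The third is the residual. At a core point it vanishes unless the column is heavy. In a heavy column, one factor of $P$ is $\delta$ times a difference of local coordinates. So every core residual is $\delta$ times a polynomial in the coordinates and local coordinates of the cluster.

Now restore the deleted edges in reverse order. Each has an endpoint that meets no edge already present. Adding a constant on that row or column cancels its residual without changing the earlier ones.

Finally, for each core point $i$, add its residual times $\Lambda_i$ on its row, using Lemma A.2 with $u=\delta$. The factor $\delta$ in the residual puts this correction in the form (A.1). The probability that any sample point fails, in a row with at most $m_0$ points, is at most $n\lambda\delta^{d-1}\ell_n=\lambda^2\ell_n\to0$. Outside this event the interpolation is exact. Averaging over all numberings of the cluster gives the required local rule.

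*Step 3: counting bad clusters.* Let $a_2\ge1$, and let the core of a bad cluster have $m$ edges and $v$ vertices. Its heavy columns give $m\ge\gamma$. All its degrees are at least two, so

$$2(m-v)=\sum(\deg-2)\ge(a_1+1)(a_2-1)+(a_2+1)(a_1-1)=2(a_1a_2-1).$$

In one slab, the expected number of point sets forming such a graph is at most

$$C\delta^{-v}(n\delta^d)^m=C\lambda^m\delta^{m-v}\le C\mu,\qquad\mu=\lambda^\gamma\delta^{a_1a_2-1}.$$

If $a_2=0$, the corresponding bound holds with $\mu=\lambda^\gamma$. In both cases $\mu\le1$, and $\mu$ times the number of slabs is $N$.

Let $b_S$ be the number of bad clusters of size at most $m_0$ in slab $S$. Distinct clusters use disjoint observations, so $Eb_S(b_S-1)\le C\mu^2$. Hence $E\sum_Sb_S^2\le CN$ under every density satisfying (C2).

*Step 4: conclusion.* Apply Lemma A.1 to $-\delta^sF$, and add $\rho\xi\psi$ to $g$ under both laws. The first law becomes a mixture of alternatives satisfying (C1)–(C3), with $D_a(g)\ge c\rho$. The second has $(p,g)\sim Q_0$ and errors $N(\rho\xi(\psi-F),I)$.

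Choose the signs independently and uniformly. Given the covariates and $g$, the $\chi^2$ divergence of this error mixture from $N(0,I)$ is

$$\prod_S\cosh\Big\{\rho^2\sum_{\mathbf X_i\in S}(\psi-F)^2(\mathbf X_i)\Big\}-1\le\exp\Big(C\rho^4\sum_Sb_S^2\Big)-1,$$

with probability tending to one. This tends to zero in probability, since $\rho^4N\le Cn^{-4\eta}$. So the alternatives are asymptotically indistinguishable from the null mixture $Q_0$. Letting $\eta\to0$ completes the proof. □

### Appendix 4. Proof of Theorem 3

Write $D=D_a(g)$. All stochastic orders below are uniform under (C1)–(C3).

*Part 1.* Let $\Pi$ be the Lebesgue projection onto $V$. It commutes with $P_1$ and $P_2$, and $\|g-\Pi g\|\le C\delta^s$. Let $g^*$ be the $L_2(p)$ projection of $g$ onto $V_0$, and put $r=g-g^*$. Then

$$D\le\|r\|\le C(D+\delta^s).$$

Every $f\in V_0$ is the sum of $f_1=P_1f$ and $f_2=P_2(I-P_1)f$, which are polynomials on each row and each column, respectively. Hence $\|f\|_\infty^2\le C\delta^{1-d}\|f\|^2$.

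We next show that $g^*$ is bounded. The projection acts separately on each slab obtained by fixing a cube for $x_3,\ldots,x_d$. So the parts $f_1,f_2$ of $g^*$ have bounded mean square on each slab. Since $f_2$ is a polynomial in $x_2$, it also has bounded mean square on each row. On a row, $f_1$ is the $L_2(p)$ projection of $g-f_2$ onto polynomials of bounded degree, so it is bounded. The argument for $f_2$ is symmetric.

Put $\lambda=n\delta^{d-1}\ge c\log^2n$, and take an $L_2(p)$-orthonormal basis of $V_0$. By the matrix Chernoff inequality (Tropp 2012, theorem 1.1), its empirical Gram matrices on parts 1 and 2 have spectrum in $[1/2,2]$, except with probability $C\delta^{1-d}e^{-c\lambda}\to0$.

On this event, write $\hat g_k=g^*+\Delta_k+\nu_k$, where $\Delta_k$ and $\nu_k$ are the fits to $r$ and to the errors. Since $r$ is $L_2(p)$-orthogonal to $V_0$, we have $\|\Delta_k\|^2=O_P(\|r\|^2/\lambda)$. Condition on the covariates in parts 1 and 2. The coefficients of $\nu_k$ are then centered with covariance at most $CI/n$, so $E\nu_k(\mathbf x)^2\le C/\lambda$.

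Write $\hat{\mathbf b}_k=\mathbf b+\mathbf W_k-\mathbf R_k$, where $\mathbf b=\int rp\Phi$ and $\mathbf R_k$ is the average of $\Delta_k\Phi$ over part $k+2$. The two pairs $(\mathbf W_k,\mathbf R_k)$ are independent. By the bounds on $r$ and $\nu_k$, the vector $\mathbf W_k$ is centered with covariance at most $CI/n$. The kernel $\Phi(\mathbf x)^{\rm T}\Phi(\mathbf x')$ is $O(\delta^{-d})$ and vanishes unless the points share a cube. Therefore

$$E|\mathbf R_k|^2\le C(1+\delta^{-d}/n)\|\Delta_k\|^2,$$

$$E|\mathbf R_1^{\rm T}\mathbf R_2|\le C\|\Delta_1\|\|\Delta_2\|,\qquad E|\mathbf b^{\rm T}\mathbf R_k|\le C\|r\|\|\Delta_k\|.$$

Expand $T_1$, and use $\|r\|/\sqrt n\le\delta^{d/2}\|r\|^2+\delta^{-d/2}/n$ and $\delta^{-d/2}/n\le C\delta^{2s}$. This gives

$$T_1=|\mathbf b|^2+o_P(\|r\|^2)+O_P(\delta^{2s}).$$

Finally, $|\mathbf b|\le B\|r\|$, and

$$|\mathbf b|\,\|r\|\ge\int pr\,\Pi r\ge B^{-1}\|r\|^2-C\delta^s\|r\|.$$

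Both claims follow.

*Part 2.* Here $n\delta^{d-1}\to0$, and both $N$ and $n^2\delta^d$ are at least $c\delta^{-4s}$.

Let the $u_j$ be independent and uniform on the cell midpoints. By the Cauchy–Binet formula, the mean of $\{\sum_jc_j(\mathbf u)f(u_j)\}^2$ is $(a_1+1)!$ times the Gram determinant of $1,\ldots,u^{a_1-1},f$. It is therefore comparable to the squared distance of $f$ from the polynomials of degree less than $a_1$.

Apply this in both variables. Rounding changes $g$ by $O(\delta^s)$, and changes $P_1,P_2$ by $O(\delta)$ in operator norm. There are $\delta^{-d-|a|}$ choices of $(\mathbf u,\mathbf v,\mathbf t)$, and a given $\gamma$-tuple occupies each with probability of order $\delta^{\gamma d}$. So, with $\sigma^2$ in place of $\hat\sigma^2$,

$$cD^2-C\delta^{2s}\le ET_2\le C(D^2+\delta^{2s}).$$

Summands with disjoint indices are independent, and all summands have bounded conditional second moments. Given one grid, an overlapping grid can be completed one point at a time, each new point lying in a row or column already determined. Each step has $O(n\delta^{d-1})=o(1)$ expected choices. Thus there are $O(N)$ overlapping pairs in expectation, and the variance is $O(1/N)=O(\delta^{4s})$.

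The same count for pairs in a cube gives

$$\hat\sigma^2-\sigma^2=O_P\{\delta^{2s}+(n^2\delta^d)^{-1/2}\}=O_P(\delta^{2s}).$$

The coefficient of $\hat\sigma^2$ in $T_2$ is $O_P(1)$, which completes this part.

*Part 3.* Here $u$ is polynomially small and $uH\le C\delta$. The expected number of pairs sharing a box is of order $N_l=n^2l(uH)^{d-1}$, and our choice of $\delta$ gives $N_l\ge c\delta^{-4s}$.

Condition as in Part 1, now at resolution $H$, and write $\hat g_k=\bar g_k+\nu_k$. The fits are computed row by row. Thus $\bar g_k$ is bounded, and $\nu_k$ is centered, has bounded variance and is independent between rows. Also $\|g-\bar g_k\|=O_P(D+H^s)$.

Let $h$ have bounded Hölder norm, and let $v$ be a piecewise polynomial of bounded degree on cubes of side $b$. Taylor's theorem and the equivalence of norms on polynomials give

$$\|\nabla(h-v)\|\le C(\|h-v\|/b+b^{s-1}),$$

with gradients taken within cubes. Put $f=g-P_1g$ and $e_k=P_1g-\bar g_k$. Taking $b\asymp D^{1/s}$ and $b=H$, respectively, we obtain

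$$\|\nabla f\|\le CD^{1-1/s},\qquad\|\nabla e_k\|=O_P\{(D+H^s)/H\}.$$

Let $[h,h']_l$ be the mean of $\frac12\{h(\mathbf X)-h(\mathbf X')\}\{h'(\mathbf X)-h'(\mathbf X')\}$, given that the two points share a box. By (C2), $[h,h]_l^{1/2}$ is comparable to the distance of $h$ from the functions constant on boxes. Now $f$ integrates to zero in $x_1$, and $e_k$ does not depend on $x_1$. Together with Poincaré's inequality, this gives

$$[f,f]_1\asymp D^2,\qquad[f,f]_\delta\le C\delta^2D^{2-2/s},\qquad[e_k,e_k]_l=O_P(u^2D^2+\delta^{2s}). \tag{A.4}$$

Since $\nu_1$ and $\nu_2$ are independent, each summand of $\hat v(l)$ has mean $\sigma^2+[f+e_1,f+e_2]_l$. Covariances arise only from pairs that share an observation or lie in a common row of width $H$. Their total is $O(N_l)$, because $n(uH)^{d-1}$ and $N_lH^{d-1}$ tend to zero. The number of pairs also concentrates around its mean. Hence

$$\hat v(l)-\sigma^2=\{1+o_P(1)\}[f+e_1,f+e_2]_l+O_P(\delta^{2s}).$$

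By (A.4), $T_3=O_P(\delta^{2s})$ when $D\le\delta^s$. When $D\ge M_n\delta^s$, we have $T_3\ge cD^2$ with probability tending to one. □
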